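\documentclass[aps,prl,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Sharp Expressibility Thresholds for the Concentration of Quantum Neural Tangent Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a quantum neural network uploads its input once through a unitary $2$-design, its tangent kernel concentrates exponentially over the data. Many models upload the input $L$ times, and for them the standard argument needs a $2L$-design. Here we determine how much expressibility forces concentration, for every $L$ and for arbitrary architectures. Suppose that the encoding is a $k$-design on $n$ qubits, of which $b$ are freshly initialized at each upload. We prove that the largest fraction of the output variance that can depend on the data has three phases. At fixed $L$, it is of order one for $k\le L$, it is $2^{-\Theta(b)}$ for $L<k<2L$, and it is of order $2^{-n}$ for $k\ge 2L$. The threshold is therefore exactly $2L$ for fully coherent uploads, and exactly $L+1$ once a constant fraction of the qubits is fresh. Order $L+1$ also suffices under any constant rate of depolarizing noise. For $L$ copies of an encoded state, every $(L+1)$-design has exactly the Haar value $L/(2^n+L)$. One order lower, an efficient and highly expressive encoding can realize arbitrary tangent kernels.
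\end{abstract}

\maketitle

Quantum machine learning aims to process data with trainable quantum circuits \cite{Biamonte}. A central obstacle is that the quantities to be measured may concentrate exponentially in the number of qubits \cite{McClean}. One cause is expressibility, the closeness of an ensemble of circuits to the Haar measure \cite{Sim}. Expressive ans\"atze have barren plateaus \cite{Holmes}, and expressive data encodings give nearly constant quantum kernels \cite{Thanasilp}. The usual advice is therefore to keep the expressibility of the encoding low \cite{Tanner}.

The neural tangent kernel \cite{Jacot} and its quantum version (QNTK) \cite{Liu} describe the training of wide networks. Yu {\it et al.} \cite{Yu} proved that the QNTK concentrates over the input data whenever the encoding is a $2$-design, whatever trainable circuit follows it. They asked for the fundamental connection between the expressibility of an encoding and what a network can learn from it. Their networks upload the input once, whereas models commonly upload it $L$ times, in parallel or in sequence \cite{Perez,Schuld}. The variance of the output is then a moment of order $2L$, so the moment method \cite{Low} gives concentration for $2L$-designs. It says nothing about less expressive encodings.

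Partial results below order $2L$ come from other fields. An approximate state $(L+1)$-design is one-way against $L$ copies, because the extra copy can check a guess of the state \cite{Cavalar}. The same counting appears in state estimation \cite{Hayashi}. This rules out recovering the whole input, but a classifier needs only one bit of it. Second moments are also known to control restricted measurements of many copies, such as low-degree single-copy strategies \cite{Chen} and shallow circuits \cite{Ghosh}. To our knowledge, the threshold for unrestricted networks was not known for any $L\ge2$.

In this paper we locate it (Table~\ref{tab}). We prove that: (i) An $L$-design does not force concentration, so a second upload already escapes the obstruction of Ref.~\cite{Yu}. (ii) One more moment forces concentration in every architecture, at a rate set by the number of fresh or noisy qubits entering each upload. (iii) Without such qubits, all $2L$ moments are needed. The intermediate phase is absent at $L=1$, where $L+1=2L$.

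\begin{table}[b]
\caption{Largest signal fraction $v$ for $k$-design encodings on $n$ qubits, with $L$ uploads and $b$ fresh qubits per upload. Constants and prefactors depend only on $L$.}
\label{tab}
\begin{ruledtabular}
\begin{tabular}{cccc}
order & $k\le L$ & $L<k<2L$ & $k\ge 2L$\\
$v$ & $\Theta(1)$ & $2^{-\Theta(b)}$ & $\Theta(2^{-n})$
\end{tabular}
\end{ruledtabular}
\end{table}

{\it Expressibility of quantum encoding.}---An encoding maps a random input $x$ to a unitary $V=V(x)\in U(N)$, with $N=2^n$. It is a $k$-design if $\E\,V^{\otimes k}\otimes\bar V^{\otimes k}$ takes its Haar value. For the encoded states $|\psi_x\rangle=V(x)|0\rangle$ we use the measure of Refs.~\cite{Thanasilp,Yu},
\begin{equation}
\M^{[k]}=\big\|\E_x(|\psi_x\rangle\langle\psi_x|)^{\otimes k}-\E_H(|\psi\rangle\langle\psi|)^{\otimes k}\big\|_1 ,
\end{equation}
where $\E_H$ is the Haar average. The states form a $k$-design when $\M^{[k]}=0$.

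{\it Networks and their tangent kernels.}---A network with $L$ uploads prepares
\begin{equation}\label{net}
|\Psi\rangle=(V_L\otimes I)W_L\cdots(V_1\otimes I)W_1|0\rangle
\end{equation}
and measures an observable $O$. Each $V_i$ is $V(x)$ or $V(x)^\dag$. Each $W_i$ is a data-independent isometry into $\mathbb C^N\otimes E_i$, where $E_i$ is a memory of any finite dimension. By dilation, this includes parallel and sequential uploads, noise, measurements and feed-forward.

The network has $b$ {\it fresh qubits} if the first $b$ qubits entering every upload are in the state $|0\rangle$. Thus $b=0$ imposes no restriction, while forward uploads with $b=n$ supply $L$ copies of $|\psi_x\rangle$. More generally, define
\begin{equation}\label{eta}
\eta=\frac1N\max_i\big\|\tr_{\mathbb C^N}W_iW_i^\dag\big\|_\infty .
\end{equation}
Fresh qubits give $\eta\le2^{-b}$. If a Pauli channel with probabilities $p_P$ precedes every upload, its dilation gives $\eta\le\max_Pp_P$. For local depolarizing noise of rate $p$, this bound is $(1-3p/4)^n$.

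Let $Y$ be the outcome of one run, and let $f(x)=\E[Y|x]=\langle\Psi|O|\Psi\rangle$ be the output. We define the {\it signal fraction}
\begin{equation}\label{signal}
r=\frac{\Var_x f}{\Var Y}=\max_y\ \mathrm{Corr}\big(y(x),Y\big)^2 ,
\end{equation}
with $r=0$ for constant $Y$. The maximum is over all labels $y$, and the equality follows from $\Cov(y,Y)=\Cov(y,f)$. So $r$ measures both concentration and learnability. As in Ref.~\cite{Yu}, each of the $\Lambda$ trainable parameters enters through one gate $e^{i\theta_\lambda P_\lambda}$ with $P_\lambda=P_\lambda^\dag$ and $P_\lambda^2=I$. The QNTK is $K(x,x')=\nabla_\theta f(x)\cdot\nabla_\theta f(x')$.

{\it Expressibility thresholds.}---Let $v$ be the supremum of $r$ over all $k$-design encodings on $n$ qubits and all networks with $L$ uploads and $b$ fresh qubits.

\begin{theorem}[Three phases]\label{main}
Let $N\ge8L^2$ and $0\le b\le n$. There is a constant $c_L>0$, depending only on $L$, such that:

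(i) If $k\le L$, then $v\ge c_L$.

(ii) If $L<k<2L$, then
\begin{align}
v&\le 32\,\big(8L^3\,2^{-b}\big)^{k-L}+8L^2\,2^{-n},\label{upper}\\
v&\ge c_L\big(2^{-\lfloor k/2\rfloor b}+2^{-n}\big).\label{lower}
\end{align}
For any network, $r$ obeys the bound (\ref{upper}) with $\eta$ in place of $2^{-b}$.

(iii) If $k\ge2L$, then $1/(N+1)\le v\le4L^2/N$.
\end{theorem}

\begin{proof}
We describe the ideas here and give complete proofs of all statements in the Supplemental Materials. Part (iii) is the standard moment argument. For Ineq.~(\ref{upper}), we obtain $f$ by undoing the $L$ uploads on the vector $O|\Psi\rangle$, a polynomial of degree $L$ in $V$. Each step raises or lowers the harmonic degree by one. A commutator identity for the Laplacian on $U(N)$ shows that raising has amplitude $O(\sqrt{L\eta})$. We remove each component when it first reaches degree $k$, where the design still determines its norm. For the lower bounds, we hide a label in the phases or the polar parts of a Haar unitary without changing its first $k$ moments.
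\end{proof}

The bounds (\ref{upper}) and (\ref{lower}) have the same exponent at $k=2L-1$. Throughout the intermediate phase, adding qubits at fixed $b$ does not drive the signal to zero. With $b=0$, exponential concentration is therefore guaranteed exactly when $k\ge2L$. With $b=\Omega(n)$, it is guaranteed exactly when $k\ge L+1$. For $k=L+1$ the prefactor is polynomial in $L$. Hence the upper bound also covers polynomially many uploads under constant-rate depolarizing noise, even with a perfect quantum memory. Fresh qubits play a related role in the adaptive security of pseudorandom isometries \cite{Metger}.

The same phases govern the QNTK.

\begin{corollary}[Kernel and learnability]\label{cor}
In the setting of Theorem~\ref{main}, let $\|O\|_\infty\le1$ and let $x,x'$ be independent. For every $\theta$,
\begin{equation}
\Pr_{x,x'}\big(|K-\E K|\ge\epsilon\big)\le48\Lambda^2v/\epsilon^2 .
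\end{equation}
The eigenvalues of the kernel operator, other than the largest, sum to at most $4\Lambda v$. If $O$ has two eigenvalues, no function of $S$ runs on a new input predicts any discrete label with accuracy more than $\sqrt{Sv/2}$ above the best constant guess. Conversely, some encoding and one-parameter network have $\Var K\ge c_L'v_-^4$, where $v_-$ is the lower bound on $v$ in Theorem~\ref{main} and $c_L'>0$ depends only on $L$.
\end{corollary}

The upper bounds hold for all parameter values, so they survive any training procedure. For copies of an encoded state we obtain the exact answer, together with a version that tolerates approximate designs.

\begin{theorem}[State encoding]\label{state}
Consider networks that measure $|\psi_x\rangle^{\otimes L}$, with any $N\ge2$ and $L\ge1$. For every state $(L+1)$-design, the maximum over networks is
\begin{equation}
\max r=\frac{L}{N+L}.
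\end{equation}
For an arbitrary encoding, $\delta_L=\max_{\|O\|_\infty\le1}\E_x(f-\E_Hf)^2$ satisfies
\begin{equation}\label{equiv}
\big(\M^{[L]}\big)^2\le\delta_L\le\frac{L}{N+L}+4L^2\M^{[L+1]} .
\end{equation}
\end{theorem}

\begin{proof}
Successive partial traces of $O$ write $f-\E_Hf$ as a telescoping sum of $L$ terms. The square of each term is bounded by an observable on at most $L+1$ copies. The Haar averages of these observables telescope as well.
\end{proof}

The Haar value $L/(N+L)$ is a known eigenvalue of the Berezin transform \cite{Ioos}. The new point is that $L+1$ moments already fix it. By Ineq.~(\ref{equiv}), expressibility and concentration at the Haar value are equivalent up to one copy. The next result shows that this copy cannot be saved.

\begin{theorem}[Arbitrary kernels at order $L$]\label{free}
Let $n$ be even and $q=2^{n/2}\ge2L$. There is an encoding of uniformly random strings $x=(a,c)$, with $a\in\{0,1\}^{Ln/2}$ and $c\in\{0,1\}^{Ln}$, that has circuit size $\mathrm{poly}(n,L)$ and $\M^{[L]}\le2L^2/q$. For every variational model $F_\theta(a)$ with unrestricted access to $a$, a network measuring $|\psi_x\rangle^{\otimes L}$ has
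\begin{equation}
f_\theta(x)=pF_\theta(a),\qquad K(x,x')=p^2K_F(a,a').
\end{equation}
Here $K_F$ is the tangent kernel of $F$, and $p\ge1-L^2/(2q)$ is a constant. The overhead is $\mathrm{poly}(n,L)$ gates.
\end{theorem}

\begin{proof}
The state is a superposition of Shamir shares \cite{Shamir} of $a$, with random signs as in Ref.~\cite{Brakerski}. Any $L$ shares are uniformly random, yet they determine $a$.
\end{proof}

For $L=2$ this encoding has exponentially small $\M^{[2]}$, so it is highly expressive in the sense of Ref.~\cite{Yu}. The network nevertheless inherits the kernel of $F$, and with it any quantum advantage that $F$ has on uniform inputs.

{\it A solvable example.}---All three regimes of $b$ can be seen at $L=2$. Let $V(x)$ be a uniformly random Clifford unitary, which is a $3$-design \cite{Webb}. Take two registers with $b$ fresh qubits each, and join their other qubits in Bell pairs. Upload to both registers and measure $Z_1\otimes Z_1$.

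Up to a sign, $V^\dag Z_1V$ is a uniformly random nonidentity Pauli string. The output vanishes unless this string is diagonal on the fresh qubits. In that case the output is $\pm1$, according to the parity of the number of Pauli-$Y$ factors. Counting strings gives $\E f=1/(N+1)$ and $\E f^2=(2^{-b}N^2-1)/(N^2-1)$, so
\begin{equation}
r=\frac{2^{-b}N(N+1)-2}{(N-1)(N+2)} .
\end{equation}
This equals $1$ at $b=0$, decays as $2^{-b}$, and reaches $1/(N+2)$ at $b=n$. With a $4$-design encoding, the same circuit has $r\le16/N$ for every $b$.

{\it Discussion and Conclusion.}---Several questions remain. For $L<k<2L-1$ we place the coefficient of $b$ in the exponent between $k-L$ and $\lfloor k/2\rfloor$, but we do not determine it. Our constant $c_L$ decays as $(2L)^{-O(L)}$, and we make no efficiency claim for the exact designs used in Theorem~\ref{main}. The lower bounds also concern specially built encodings. They show what expressibility alone cannot imply, while a particular encoding may concentrate for other reasons.

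In conclusion, we have found the order of expressibility at which every network loses access to the data. It is $2L$ for fully coherent uploads and $L+1$ when a constant fraction of the register is fresh. A diagnostic based on second moments is therefore conclusive only for a single upload. In general, the design order has to be compared with the number of uploads and with the coherence that reaches each of them.

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\setcounter{secnumdepth}{3}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\Roman{section}}

\begin{center}
{\large\bf Supplemental Materials: Sharp Expressibility Thresholds for the Concentration of Quantum Neural Tangent Kernels}
\end{center}

\section{Techniques used in the proofs}

\subsection{Harmonic degree on the unitary group}

A global phase of $V$ does not affect any network, so we may multiply $V$ by an independent uniform phase. A $k$-design then reproduces the Haar average of every polynomial of total degree at most $2k$ in the entries of $V$ and $\bar V$. For a vector-valued function $h$, we write $\|h\|_H$ and $\|h\|_\mu$ for its $L^2$ norms under the Haar measure and under the encoding.

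We use the following standard facts \cite{GW}. The space $L^2(U(N))$ is the orthogonal sum of the spaces of matrix elements of the irreducible representations. These are labelled by integer vectors $\lambda_1\ge\dots\ge\lambda_N$. Call $d=\sum_i|\lambda_i|$ the {\it degree} of $\lambda$, and let $P_d$ project onto degree $d$. It acts entrywise on vector-valued functions. Functions of degree $d$ are polynomials of total degree $d$. Multiplication by an entry of $V$ or $\bar V$ changes one $\lambda_i$ by one, so it changes the degree by exactly $\pm1$.

Let $\{T_a\}$ be a Hilbert--Schmidt orthonormal basis of the anti-Hermitian matrices, so that $\sum_aT_aAT_a^\dag=\tr(A)I$. Set
\begin{equation}
X_ah(V)=\frac{d}{dt}h(Ve^{tT_a})\Big|_{t=0},\qquad \Delta=-\sum_aX_a^2 .
\end{equation}
Then $\sum_a\|X_ah\|_H^2=\langle h,\Delta h\rangle_H$, and $\Delta$ acts on the component $\lambda$ as the scalar
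\begin{equation}
c(\lambda)=\sum_i\lambda_i(\lambda_i+N+1-2i)=\sum_i\lambda_i^2+\sum_{i<j}(\lambda_i-\lambda_j).
\end{equation}
The second form gives $c(\lambda)\ge N$ for $\lambda\ne0$. Let $\alpha$ and $\beta$ be the partitions formed by the positive and negative entries of $\lambda$. The first form gives $c(\lambda)=Nd+\kappa(\alpha)+\kappa(\beta)$, where $\kappa(\alpha)=\sum_i\alpha_i(\alpha_i+1-2i)$. This is twice the sum of the contents of $\alpha$, so $|\kappa(\alpha)|\le|\alpha|^2$. Hence, on degree $d$,
\begin{equation}\label{kappa}
\Delta=Nd+\kappa,\qquad\|\kappa\|\le d^2 .
\end{equation}

\subsection{Modifying a Haar unitary within a subgroup}

\begin{lemma}\label{gauge}
Let $G$ be a closed subgroup of $U(N)$, let $V_*$ be Haar random, and let $g(V_*)\in G$ be measurable. Let $Q\in G$ be independent of $V_*$, and suppose that $\E\,Q^{\otimes k}\otimes\bar Q^{\otimes k}$ equals its Haar average over $G$. Then $V=Q\,g(V_*)^\dag V_*$ is a $k$-design.
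\end{lemma}

\begin{proof}
Given $V_*$, the matrix $V$ is linear in $Q$. So its $k$-th moments do not change if we make $Q$ Haar random in $G$. In that case $Qg(V_*)^\dag$ is independent of $V_*$, and $V$ is Haar random.
\end{proof}

We also use that $|(V_*)_{11}|^2$ has the $\mathrm{Beta}(1,N-1)$ law. Therefore
\begin{equation}\label{beta}
\E|(V_*)_{11}|^{2j}\le j!/N^j,\qquad \E\ln|(V_*)_{11}|^2=-\sum_{j=1}^{N-1}\frac1j\ge-\ln(eN).
\end{equation}

\section{Proof of Theorem 1: Upper bounds}

Throughout this section $k>L$. The first two moments of $Y$ are then the same under the encoding and under the Haar measure. After shifting and rescaling $O$, we may assume that $\E_Hf=0$ and $\Var Y=\|O\Psi\|_H^2=1$. Thus $r=\|f\|_\mu^2$.

\subsection{The Haar variance}

By the product rule, $X_af=2\,\mathrm{Re}\sum_{i=1}^L\langle u_i|T_a\otimes I|w_i\rangle$. The vectors do not depend on $a$, and they satisfy $\|w_i\|=1$ and $\|u_i\|\le\|O\Psi\|$ pointwise. For any vectors $u,w$,
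\begin{equation}
\sum_a|\langle u|T_a\otimes I|w\rangle|^2=\big\|\tr_E|w\rangle\langle u|\big\|_2^2\le\|u\|^2\|w\|^2 .
\end{equation}
Hence $\sum_a(X_af)^2\le4L^2\|O\Psi\|^2$. Since $\Delta\ge N$ on functions of mean zero,
\begin{equation}\label{haar}
\|f\|_H\le2L/\sqrt N .
\end{equation}
For $k\ge2L$ we have $\|f\|_\mu=\|f\|_H$, which proves the upper bound in (iii).

\subsection{Undoing an upload rarely raises the degree}

Now let $L<k<2L$, so that $N\ge2k^2$. Write $A_i(V)=(V_i\otimes I)W_i$. This is an isometry for each $V$, and we regard it as a multiplication operator. Splitting it into raising and lowering parts is similar in spirit to path recording \cite{Ma}.

\begin{lemma}\label{raise}
For $d<k$, we have $\|P_{d+1}A_i^\dag P_d\|\le\varepsilon:=\sqrt{8L\eta}$.
\end{lemma}

\begin{proof}
Write $A=A_i$. We bound the adjoint $R=P_dAP_{d+1}$. Since $\Delta A=NA$, the product rule gives
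\begin{equation}\label{leibniz}
\Delta(Ah)=NAh+A\Delta h-2\sum_a(X_aA)(X_ah).
\end{equation}
We have $X_aV=VT_a$ and $X_aV^\dag=-T_aV^\dag$. For either choice of $V_i$,
\begin{equation}
\sum_a(X_aA)(X_aA)^\dag=I\otimes\tr_{\mathbb C^N}W_iW_i^\dag\le N\eta\,I .
\end{equation}
Therefore $\|\sum_a(X_aA)(X_ah)\|^2\le N\eta\sum_a\|X_ah\|^2$ pointwise. By Eq.~(\ref{kappa}), the operator $S=P_d\sum_a(X_aA)X_aP_{d+1}$ obeys
\begin{equation}
\|S\|^2\le N\eta\,(Nk+k^2)\le N^2\eta\,(k+\tfrac12)\le2LN^2\eta .
\end{equation}
Apply $P_d$ to Eq.~(\ref{leibniz}), with $h$ of degree $d+1$. This gives
\begin{equation}
(Nd+\kappa)R=NR+R\big(N(d+1)+\kappa\big)-2S,\qquad\text{that is,}\qquad 2NR=\kappa R-R\kappa+2S .
\end{equation}
Hence $2N\|R\|\le2k^2\|R\|+2\|S\|\le N\|R\|+2\|S\|$, and $\|R\|\le2\|S\|/N\le\sqrt{8L\eta}$.
\end{proof}

\subsection{Truncation at degree $k$}

We have $f=A_1^\dag\cdots A_L^\dag\,O\Psi$, where the span of the initial state is identified with $\mathbb C$. Write $B_i=A_{L+1-i}^\dag$, and define
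\begin{equation}
\Xi_0=O\Psi,\qquad g_i=P_kB_i\Xi_{i-1},\qquad \Xi_i=B_i\Xi_{i-1}-g_i\qquad(1\le i\le L).
\end{equation}
All components of $\Xi_0$ have degree at most $L$. By induction, all components of each $\Xi_i$ have degree less than $k$. Moreover,
\begin{equation}
f=\Xi_L+\sum_{i=1}^LB_L\cdots B_{i+1}\,g_i .
\end{equation}
The functions $|\Xi_L|^2$ and $\|g_i\|^2$ are polynomials of total degree at most $2k$. Their averages are therefore the same under both measures. Put $\gamma=\sum_i\|g_i\|_H$. Each $B_j$ is a pointwise contraction, so $\|f-\Xi_L\|_\mu\le\gamma$ and $\|f-\Xi_L\|_H\le\gamma$. It follows that
\begin{equation}\label{transfer}
\|f\|_\mu\le\|\Xi_L\|_\mu+\gamma=\|\Xi_L\|_H+\gamma\le\|f\|_H+2\gamma .
\end{equation}

To bound $\gamma$, split $\Xi_0$ by degree and each $B_j$ into its raising and lowering parts. Then $g_i$ is a sum over walks with steps $\pm1$ that start at a degree at most $L$ and first reach $k$ at step $i$. Such a walk is determined by its set $J\subset\{1,\dots,L\}$ of raising steps: its length is $\max J$, and it ends at $k$. Also $|J|\ge k-L$. Lowering steps have norm at most one, and raising steps have norm at most $\varepsilon$ by Lemma~\ref{raise}. If $L\varepsilon\le1$, then
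\begin{equation}
\gamma\le\sum_{j\ge k-L}\binom Lj\varepsilon^j\le(L\varepsilon)^{k-L}\sum_{j\ge1}\frac1{j!}\le2(L\varepsilon)^{k-L}.
\end{equation}
Together with Ineqs.~(\ref{haar}) and (\ref{transfer}), this gives
\begin{equation}
r\le\Big(\frac{2L}{\sqrt N}+4(L\varepsilon)^{k-L}\Big)^2\le\frac{8L^2}{N}+32\,(8L^3\eta)^{k-L}.
\end{equation}
If $L\varepsilon>1$, the bound is trivial because $r\le1$. With $b$ fresh qubits, $W_iW_i^\dag\le(|0\rangle\langle0|)^{\otimes b}\otimes I$, so $\eta\le2^{-b}$. This proves Ineq.~(\ref{upper}).

\section{Proof of Theorem 1: Lower bounds}

In each construction, the input $x$ consists of all the random choices that define $V$. Unneeded uploads are applied to spare registers in the state $|0\rangle$.

With a Haar encoding, measuring $Z_1$ on $|\psi_x\rangle$ gives $r=\Var f=1/(N+1)$. This proves the lower bound in (iii) and accounts for the term $2^{-n}$ in Ineq.~(\ref{lower}). It also settles Ineq.~(\ref{lower}) for $b=n$.

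\subsection{The case $k\le L$}

We combine a toric design built from power sums \cite{Iosue} with the Fourier measurement used in quantum polynomial interpolation \cite{Childs}. Choose a prime $q$ with $N<q<2N$, and put $\omega=e^{2\pi i/q}$. For a multiset $T$ of elements of $\{1,\dots,N\}$, let $\pi(T)=(\sum_{z\in T}z^j)_{j=1}^L\in\mathbb F_q^L$. Since $q>L$, Newton's identities show that $\pi$ is injective on multisets of size $L$.

Let $a$ be uniform in $\mathbb F_q^L$, and let $Q$ be diagonal with $Q_{zz}=\omega^{\sum_ja_jz^j}$. By injectivity, the $L$-th moments of $Q$ equal those of independent uniform phases. Apply Lemma~\ref{gauge} to the diagonal subgroup, with $g(V_*)$ holding the phases of the first column of $V_*$. We obtain an $L$-design, and hence a $k$-design, with
\begin{equation}
|\psi_x\rangle=\sum_zu_zQ_{zz}|z\rangle,\qquad u_z=|(V_*)_{z1}| .
\end{equation}

Let $|T\rangle$ be the normalized symmetric basis vector of a multiset of size $L$, and let $m_T\le L!$ be its number of orderings. The vectors $|w_a\rangle=q^{-L/2}\sum_T\omega^{a\cdot\pi(T)}|T\rangle$ resolve the identity on the symmetric subspace. Measure $|\psi_x\rangle^{\otimes L}$ with them, and call the result $\hat a$. This network has $b=n$, so it is allowed for every $b$. We have
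\begin{equation}
\langle w_a|\psi_x^{\otimes L}\rangle=q^{-L/2}\sum_T\sqrt{m_T}\prod_{z\in T}u_z\ge\frac{(\sum_zu_z)^L}{\sqrt{L!\,q^L}} .
\end{equation}
H\"older's inequality and Eq.~(\ref{beta}) give $\E u_z\ge(\E u_z^2)^{3/2}(\E u_z^4)^{-1/2}\ge(2N)^{-1/2}$. By Jensen's inequality,
\begin{equation}
\Pr(\hat a=a)\ge\frac{(N/2)^L}{L!\,q^L}\ge\max\Big\{\frac{4^{-L}}{L!},\ 2q^{-L}\Big\}.
\end{equation}
For a uniformly random function $h:\mathbb F_q^L\to\{\pm1\}$, the average of $\Cov(h(a),h(\hat a))$ is $\Pr(\hat a=a)-q^{-L}$. So for some $h$ this covariance is at least $4^{-L}/(2\,L!)$. Taking $y=h(a)$ and $Y=h(\hat a)$ proves (i).

\subsection{The case $L<k<2L$ and $b<n$}

Put $\ell=\lfloor k/2\rfloor+1$, so that $\ell\le L$ and $k\le2\ell-1$. Let $B$ be the least power of two with $B\ge\max(2^b,\ell)$, and put $m=N/B$. Then $B\le2\ell\,2^b$ and $m\ge2$.

{\it The encoding.} Cut the first $m$ columns of $V_*$ into $B$ square blocks, with polar decompositions $U_zS_z$, where $S_z\ge0$. In Lemma~\ref{gauge} take $G=U(m)^B$, $g=\bigoplus_zU_z$ and $Q=\bigoplus_zQ_z$. The corresponding blocks of $V$ are $Q_zS_z$.

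We choose $Q$ by Kilian's randomization \cite{Kilian}. Let the label $y$ be a uniform sign, and let $Z$ be the Pauli $Z$ operator on one qubit of $\mathbb C^m$. Form $\lfloor B/\ell\rfloor$ disjoint ordered chains $(z_1,\dots,z_\ell)$ of block indices. Given $y$, do the following independently for each chain. Set $R_0=I$ and draw $R_1,\dots,R_{\ell-1}$ independently from the Haar measure on $U(m)$. Let $R_\ell$ be a uniform phase times a uniformly random Pauli string subject to $R_\ell^\dag ZR_\ell=yZ$. Then set
\begin{equation}
Q_{z_i}=R_iR_{i-1}^\dag .
\end{equation}
Blocks outside the chains receive independent Haar unitaries.

{\it The design property.} Fix a chain and an index $i$. The matrices $Q_{z_j}$ with $j\ne i$ are independent Haar unitaries, and they are independent of $(y,R_\ell)$. Given these matrices, $Q_{z_i}$ equals $R_\ell$ multiplied on both sides by fixed unitaries. Conditioned on $y$, the matrix $R_\ell$ has the Haar moments up to total degree one. After averaging over $y$, it is a $1$-design with a uniform phase, so it has the Haar moments up to total degree three.

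Consider a monomial in the entries of $Q$ and $\bar Q$ of total degree at most $2k\le4\ell-2$. Call a chain {\it full} if the monomial has degree at least two in each of its $\ell$ blocks. At most one chain is full. Given $y$, the expectation factorizes over the chains and the remaining blocks. Every factor other than a full chain takes its Haar value, which does not depend on $y$. A full chain contains a block of degree at most three, so it takes its Haar value after averaging over $y$. By Lemma~\ref{gauge}, $V$ is a $k$-design.

{\it The network.} Start with a state $|0\rangle\in\mathbb C^m$ with $Z|0\rangle=|0\rangle$. Repeat the following step $\ell$ times: attach $\log_2B\ge b$ fresh qubits, apply $V$, and measure the block index. If the record is one of the chains, in order, measure $Z$ and output the result. Otherwise output $Y=0$. The Kraus operator for a chain is
\begin{equation}
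Q_{z_\ell}S_{z_\ell}\cdots Q_{z_1}S_{z_1}=R_\ell\,(R_{\ell-1}^\dag S_{z_\ell}R_{\ell-1})\cdots(R_1^\dag S_{z_2}R_1)\,S_{z_1}.
\end{equation}
By Schur's lemma, the Haar average of the map $\rho\mapsto(R^\dag S_zR)\rho(R^\dag S_zR)$ is $\rho\mapsto\alpha_z\rho+(p_z-\alpha_z)\tr(\rho)I/m$. The trace of the output and the trace of the map determine the coefficients:
\begin{equation}
p_z=\frac{\tr S_z^2}{m},\qquad\alpha_z=\frac{(\tr S_z)^2-p_z}{m^2-1}\ge\frac{(\tr S_z)^2}{m(m+1)} .
\end{equation}
These depend only on the spectrum of $S_z$. The joint law of all the $S_z$ is invariant under simultaneous conjugation, so the factor $S_{z_1}$ can be averaged in the same way. Using $R_\ell^\dag ZR_\ell=yZ$, we obtain
\begin{equation}\label{chain}
\Cov(y,Y)=\lfloor B/\ell\rfloor\,\E\prod_{i=1}^\ell\alpha_{z_i},\qquad \E Y^2=\lfloor B/\ell\rfloor\,\E\prod_{i=1}^\ell p_{z_i}.
\end{equation}

{\it Estimates.} The quantity $\tr S_z^2$ is a sum of $m^2$ squared moduli of entries of $V_*$. By Eq.~(\ref{beta}), $(\E p_z^\ell)^{1/\ell}\le m\ell/N=\ell/B$. H\"older's inequality then gives $\E\prod_ip_{z_i}\le(\ell/B)^\ell$.

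Concavity of the logarithm and Eq.~(\ref{beta}) give $\E\ln\tr S_z^2\ge\ln(m^2/(eN))$. The second-moment Weingarten formula \cite{Collins} gives
\begin{equation}
\E\tr S_z^4=\frac{2m^3-(m^4+m^2)/N}{N^2-1}\le\frac{2m^3}{N^2-1}.
\end{equation}
Since $(\tr S_z)^2\ge(\tr S_z^2)^3/\tr S_z^4$, it follows that
\begin{equation}
\exp\E\ln\alpha_z\ge\frac{m^6}{e^3N^3}\cdot\frac{N^2-1}{2m^3}\cdot\frac{1}{m(m+1)}\ge\frac1{81B}.
\end{equation}
By Jensen's inequality, $\E\prod_i\alpha_{z_i}\ge(81B)^{-\ell}$. Substituting into Eq.~(\ref{chain}), and using $\lfloor B/\ell\rfloor\ge B/(2\ell)$, gives
\begin{equation}\label{cov}
\Cov(y,Y)\ge\frac{B^{1-\ell}}{2\ell\,81^{\ell}},\qquad r\ge\frac{\Cov(y,Y)^2}{\E Y^2}\ge\frac{B^{1-\ell}}{2\ell\,(81^2\ell)^{\ell}} .
\end{equation}
Since $\ell-1=\lfloor k/2\rfloor$ and $B\le2\ell\,2^b$, this proves Ineq.~(\ref{lower}) and completes the proof of Theorem~\ref{main}.

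\section{Proof of Corollary 1: Kernel and learnability}

As a function of $\theta_\lambda$, the output is a linear combination of $1$, $\cos2\theta_\lambda$ and $\sin2\theta_\lambda$. Hence $\partial_\lambda f=f(\theta_\lambda+\pi/4)-f(\theta_\lambda-\pi/4)$. Each shifted network has $\Var f\le v$, because $\Var Y\le1$. So the mean $\bar g$ and the covariance matrix $C$ of $\nabla_\theta f$ satisfy $\|\bar g\|^2\le4\Lambda$ and $\tr C\le4\Lambda v$. For independent inputs,
\begin{equation}
\Var K=2\,\bar g^{T}C\bar g+\tr C^2\le32\Lambda^2v+16\Lambda^2v^2\le48\Lambda^2v ,
\end{equation}
and Chebyshev's inequality applies. The nonzero eigenvalues of the kernel operator are those of $\bar g\bar g^T+C$. The largest is at least $\|\bar g\|^2$, so the others sum to at most $\tr C$.

If $Y$ takes two values, then $r$ equals the average $\chi^2$ divergence of the law of $Y$ given $x$ from the law of $Y$. The mutual information therefore obeys $I(x;Y)\le r$. The runs are independent given $x$, so $I(x;Y_1,\dots,Y_S)\le Sv$. By Pinsker's inequality, the joint law of $x$ and the outcomes is within total variation distance $\sqrt{Sv/2}$ of the product of its marginals. Under that product, no predictor beats the best constant guess.

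For the converse, the networks of the previous section have $|Y|\le1$. They satisfy $\Var f\ge\Cov(y,Y)^2$ for their labels $y=\pm1$, or $\Var f=1/(N+1)$ in the Haar example. Thus one of them has $\Var f\ge c\,v_-^2$, with $c>0$ depending only on $L$. Add a qubit in the state $e^{i\theta X}|0\rangle$ and multiply $O$ by its Pauli $Z$. At $\theta=\pi/4$ the kernel is $4f(x)f(x')$. Its variance is $16[(\E f^2)^2-(\E f)^4]\ge16(\Var f)^2$.

\section{Proof of Theorem 2: State encoding}

\subsection{A telescoping sum}

Let $\Pi_s$ project onto the symmetric subspace of $s$ copies. Its dimension $D_s$ satisfies $sD_s=(N+s-1)D_{s-1}$. Let $O_L$ be the compression of the observable to the range of $\Pi_L$, and define
\begin{equation}
O_{s-1}=\frac{D_{s-1}}{D_s}\tr_sO_s,\qquad f_s(\psi)=\langle\psi^{\otimes s}|O_s|\psi^{\otimes s}\rangle,\qquad n_s=\frac{\tr O_s^2}{D_s}.
\end{equation}
Then $f_L=f$ and $f_0=\E_Hf$. The map $O_s\mapsto O_{s-1}$ is positive and sends $\Pi_s$ to $\Pi_{s-1}$, so it does not increase the operator norm. We first shift $O$ so that $f_0=0$. Define
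\begin{equation}
u_s=(I\otimes\langle\psi|)\,O_s|\psi^{\otimes s}\rangle,\qquad w_s=O_{s-1}|\psi^{\otimes(s-1)}\rangle,\qquad G_s=(N+s)u_s-(N+s-1)w_s .
\end{equation}
We have $\langle\psi^{\otimes(s-1)}|G_s\rangle=(N+s)f_s-(N+s-1)f_{s-1}$. These terms sum to $(N+L)f$, so for every $\psi$,
\begin{equation}\label{cert}
f(\psi)^2\le\frac{L}{(N+L)^2}\sum_{s=1}^L\|G_s(\psi)\|^2 .
\end{equation}

Put $H_s=(N+s)O_s-(N+s-1)O_{s-1}\otimes I$, so that $G_s=(I\otimes\langle\psi|)H_s|\psi^{\otimes s}\rangle$. Let $F$ swap copies $s$ and $s+1$. Then
\begin{equation}\label{splus}
\|G_s\|^2=\langle\psi^{\otimes(s+1)}|\,(H_s\otimes I)\,F(H_s\otimes I)F\,|\psi^{\otimes(s+1)}\rangle .
\end{equation}
Hence the right side of Ineq.~(\ref{cert}) involves at most $L+1$ copies.

\subsection{The Haar average}

We use $\E_H(|\psi\rangle\langle\psi|)^{\otimes s}=\Pi_s/D_s$. It gives $\E_H\|w_s\|^2=\E_H\langle w_s|u_s\rangle=n_{s-1}$ directly. For the remaining term, use $\Pi_s\Pi_{s+1}\Pi_s=\Pi_s(I+sF)\Pi_s/(s+1)$, with identities on copy $s+1$ understood. This gives
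\begin{equation}
\E_H\|u_s\|^2=\frac{\tr(O_sFO_s\Pi_{s+1})}{D_{s+1}}=\frac{\tr O_s^2+s\tr[(\tr_sO_s)^2]}{(s+1)D_{s+1}}=\frac{n_s+(N+s-1)n_{s-1}}{N+s}.
\end{equation}
Expanding the square, we find
\begin{equation}
\E_H\|G_s\|^2=(N+s)n_s-(N+s-1)n_{s-1}.
\end{equation}
Since $n_0=0$, the right side of Ineq.~(\ref{cert}) has Haar average $Ln_L/(N+L)$.

\subsection{Exact and approximate designs}

For an $(L+1)$-design, the average of that right side is unchanged. Also $n_L\le\Var Y$, since the square of a compression is at most the compression of the square. Thus $r\le L/(N+L)$. To see that equality is attained, let $O$ be the sum of $Z_1$ over the $L$ copies. Then
\begin{equation}
\Var f=\frac{L^2}{N+1},\qquad\Var Y=L+\frac{L(L-1)}{N+1}=\frac{L(N+L)}{N+1}.
\end{equation}

Now take an arbitrary encoding and $\|O\|_\infty\le1$. After the shift, $n_L\le1$. The shift changes $G_s$ by $-(\E_Hf)|\psi^{\otimes(s-1)}\rangle$. So Eq.~(\ref{splus}) also holds if $H_s$ is built from the unshifted observable and $(\E_Hf)I$ is subtracted from it. This operator has norm at most $2(N+s)$. The average of $\|G_s\|^2$ therefore exceeds its Haar value by at most $4(N+s)^2\M^{[s+1]}\le4(N+L)^2\M^{[L+1]}$. Substituting into Ineq.~(\ref{cert}) gives the upper bound in Ineq.~(\ref{equiv}).

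For the lower bound, $\E_x(f-\E_Hf)^2\ge(\E_xf-\E_Hf)^2$. The maximum of the right side over $\|O\|_\infty\le1$ is $(\M^{[L]})^2$.

\section{Proof of Theorem 3: Arbitrary kernels at order $L$}

Read $a$ and $c$ as polynomials over $\mathbb F_q$ of degrees less than $L$ and $2L$. With $\mathrm{Tr}$ the field trace to $\mathbb F_2$, define
\begin{equation}
|\psi_x\rangle=\frac1{\sqrt q}\sum_{z\in\mathbb F_q}(-1)^{\mathrm{Tr}\,c(z)}\,|z\rangle|a(z)\rangle .
\end{equation}
Hadamard gates and polynomial evaluation prepare this state with $\mathrm{poly}(n,L)$ gates.

Let $\Pi_{\rm dist}$ project $L$ copies onto pairwise distinct values of $z$. Its expectation is $p=\prod_{j<L}(1-j/q)\ge1-L^2/(2q)$ for every $x$. The signs are $2L$-wise independent. So in $\E_x(|\psi_x\rangle\langle\psi_x|)^{\otimes L}$, a tuple of distinct values of $z$ is coherent only with its own permutations. On such a tuple, the values $a(z)$ are independent and uniform. The average state therefore commutes with $\Pi_{\rm dist}$, and its block there is $(L!/N^L)\,\Pi_{\rm dist}\Pi_L$.

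Since $L!/N^L\ge1/D_L$, both this state and the Haar average dominate $\Pi_{\rm dist}\Pi_L/D_L$. The trace of this common part is $pN^L/(L!D_L)\ge p\,(1-L^2/(2N))$. Hence $\M^{[L]}\le L^2/q+L^2/N\le2L^2/q$.

The network measures all $L$ copies in the computational basis. If the values of $z$ are distinct, it recovers $a$ by interpolation and runs the model $F_\theta$ on it. Otherwise it outputs zero. Its output is $pF_\theta(a)$ for all $\theta$, and differentiating gives $K=p^2K_F$.

\end{document}
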